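# Random tree Besov priors in tomography – One X-ray or infinitely many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many X-ray projections are needed to determine a draw from a random tree Besov prior built on Daubechies wavelets in $\mathbb R^d$. For the semi-Laplace and semi-Gaussian priors and generic directions, the answer jumps from one to infinity when the wavelet density $\beta$ passes $1/2$, that is, when the dimension of the singular set passes $d-1$. If $\beta\le1/2$, one projection in any irrational direction determines the draw almost surely. This follows from a deterministic uniqueness theorem for infinite wavelet expansions. If $\beta>1/2$ and the tree is infinite, no finite set of directions transversal to the coordinate hyperplanes suffices, even when the tree is known. The same threshold decides whether the posterior is consistent as the noise vanishes.

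## 1 Introduction

In sparse-angle tomography an attenuation coefficient $f$ is to be recovered from a few X-ray images. The image taken in the direction $\theta\in S^{d-1}$ is
$$R_\theta f(y)=\int_{\mathbb R}f(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$
For a finite set $\Theta$ of directions we write $R_\Theta f=(R_\theta f)_{\theta\in\Theta}$ and consider the measurement
$$M_\varepsilon=R_\Theta f+\varepsilon\mathbb W, \tag{1.1}$$
where $\mathbb W$ is Gaussian white noise. The operator $R_\Theta$ has an infinite-dimensional kernel, whose elements are called *ghosts*. The missing information must therefore come from the prior.

Besov priors were introduced in [10]. Kekkonen, Lassas, Saksman and Siltanen [8] placed the non-zero wavelet coefficients on a Galton–Watson tree, in which each child is kept with probability $\beta=2^{\gamma-d}$. The draws are then singular on a random fractal $\tau$ of dimension $\gamma$, and lung tomography is one of the proposed applications. These priors have since been used for elliptic problems [17, 22], and the choice of $\beta$ from data is studied in [9].

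In this paper we ask whether the prior does supply the missing information: *how many X-rays determine a draw?* We prove the following.

* If $\beta\le1/2$, one X-ray suffices, in any direction that is not parallel to an integer vector (Theorem 6). Neither the tree nor $\tau$ has to be known.
* If $\beta>1/2$ and $\tau\neq\emptyset$, no finite set of directions with non-zero coordinates suffices, even if the tree is revealed (Theorem 13). This requires an upper bound on the smoothness parameter, which holds in the whole range allowed in [8] when $1\le p\le 2$.

Smith, Solmon and Wagner [21] showed that finitely many X-rays never determine a general function, while almost any single X-ray is injective on a given finite-dimensional space. Li, Fan, Huang and Han [12, 13] recover a finite sum of translates of one generator from a single angle. Alberti, Felisi, Santacesaria and Trapasso [1] obtain stable recovery of wavelet-sparse functions from a number of random angles proportional to the sparsity, up to logarithms. Exact recovery in these works concerns finite expansions. Theorem 5 below gives uniqueness from one angle for every expansion that is locally finite outside an unknown set of zero $(d-1)$-dimensional measure, and Theorem 12 shows that the dimension $d-1$ cannot be increased.

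The set $\tau$ is a fractal percolation set, and $\gamma=d-1$ is also the value above which its projections have interior points [16, 20]. A count of unknowns points to the same value, since level $j$ carries about $2^{j\gamma}$ coefficients and an image at that resolution has $2^{j(d-1)}$ pixels. Neither observation settles the question. Indeed, every finite truncation of the prior is determined by one irrational X-ray, whatever $\beta$ is.

For uniqueness we show that a finite expansion whose X-ray vanishes on an open set satisfies a fixed differential equation above that set. For non-uniqueness we show that the wavelet coefficients of a sum of ridge functions are controlled by those lying on the tree, and we obtain ghosts by duality.

Section 2 fixes the setting. Sections 3 and 4 treat the two sides of the threshold. In Section 5 we turn to noisy data and to the role of the assumptions.

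## 2 Wavelets, priors and directions

### 2.1 Daubechies wavelets

Let $d\ge2$, $N\ge2$ and $L=2N-1$. We denote by $\varphi$ and $\psi$ the Daubechies scaling function and wavelet of order $N$. They are continuous, $\int\varphi=1$, $\operatorname{supp}\varphi=[0,L]$ and $\operatorname{supp}\psi\subset[-L,L]$. Let $\phi=\varphi\otimes\dots\otimes\varphi$, and let $\Psi^\ell$, $1\le\ell<2^d$, be the other $d$-fold tensor products of $\varphi$ and $\psi$. For a dyadic cube $Q=2^{-j}(k+[0,1)^d)$ of level $j=j(Q)\ge0$ we put
$$\psi_Q^\ell=2^{jd/2}\Psi^\ell(2^j\cdot-k).$$

We use the following known facts. Property (W3) is from [14, 11], and for the others see [4].

**(W1)** We have $\varphi(t)=\sum_{k=0}^L\mathfrak m_k\varphi(2t-k)$, where $\mathfrak m(z)=\sum\mathfrak m_kz^k$ satisfies
$$\mathfrak m(z)\mathfrak m(1/z)+\mathfrak m(-z)\mathfrak m(-1/z)=4,\qquad |\mathfrak m(e^{i\xi})|\ge2|\cos(\xi/2)|^N .$$

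**(W2)** The function $\psi$ has exactly $N$ vanishing moments. Every polynomial $P$ of degree less than $N$ equals $\sum_kP^*(k)\varphi(\cdot-k)$, where $P^*(k)=\int P(t+k)\varphi(t)\,dt$.

**(W3)** The translates $\varphi(\cdot-k)$, $-L<k\le0$, are linearly independent on every open subinterval of $(0,1)$.

**(W4)** For $0<\rho<N$,
$$\Big\|\sum c_Q^\ell\psi_Q^\ell\Big\|_{H^{-\rho}}^2\le C\sum2^{-2\rho j(Q)}|c_Q^\ell|^2 .$$
This is dual to the usual bound for the wavelet coefficients of an $H^\rho$ function.

We write $\mathcal V_j$ for the *finite* linear combinations of the functions $\phi(2^j\cdot-k)$, $k\in\mathbb Z^d$. These spaces increase with $j$, and $\mathcal V=\bigcup_j\mathcal V_j$ is the space of finite wavelet expansions.

### 2.2 Random tree Besov variables

**Definition 1** ([8]). Let $0<\gamma\le d$, $\beta=2^{\gamma-d}$, $1\le p<\infty$ and $s>\gamma/p$. The random tree $T$ contains $[0,1)^d$, and each dyadic child of a cube of $T$ belongs to $T$ independently with probability $\beta$. Let $X_Q^\ell$ be i.i.d., independent of $T$, with density proportional to $\exp(-|x|^p/(2\kappa^p))$. We set
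$$f=\sum_{Q\in T}\sum_\ell2^{-\sigma j(Q)}X_Q^\ell\psi_Q^\ell,\qquad\sigma=s+\frac d2-\frac dp .$$
We denote the cubes of level $j$ in $T$ by $T_j$, and put $\tau=\bigcap_j\bigcup_{Q\in T_j}\overline Q$.

We sum the series on all of $\mathbb R^d$, so the wavelets are not cut off at the boundary of the unit cube. Its level $j$ part satisfies $\mathbb E\|f_j\|_p^p\le C2^{j(\gamma-sp)}$. Hence the series converges almost surely in $L^p(D_0)$, where $D_0=[-L,L+1]^d$. The law of $f$ is denoted by $\Pi$. Since $\gamma>0$, we have $\mathbb P(\tau\ne\emptyset)>0$.

### 2.3 Directions

A direction is *irrational* if it is not parallel to a non-zero integer vector, and *oblique* if none of its coordinates vanishes. Almost every direction has both properties. The orthogonal projection onto $\theta^\perp$ is denoted by $\pi_\theta$.

We say that $\Theta$ *determines* $f$ if $f=\Phi(R_\Theta f)$ almost surely for some Borel map $\Phi$. It is enough that $f$ lies almost surely in a set on which $R_\Theta$ is injective. Indeed, Lusin's theorem for the map $(T,X)\mapsto f$ then gives increasing compact sets $\mathcal C_n\subset L^p(D_0)$ such that
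$$\Pi(\mathcal C_n)\to1\quad\text{and}\quad R_\Theta|_{\mathcal C_n}\text{ is a homeomorphism onto its image.} \tag{2.1}$$

## 3 Uniqueness from one X-ray

### 3.1 Local properties of finite expansions

In this section scalars are complex. A *local class* assigns to every $x\in\mathbb R^d$ a linear space $\mathcal G_x$ of germs at $x$ of elements of $\mathcal V$, in such a way that
$$h\in\mathcal G_x\quad\Longrightarrow\quad h(\cdot-k)\in\mathcal G_{x+k}\ \ (k\in\mathbb Z^d)\quad\text{and}\quad h(\cdot/2)\in\mathcal G_{2x}.$$
The next lemma holds also for $d=1$. The idea of following exponential sequences through the refinement equation comes from the theory of refinable functions [3, 6].

**Lemma 2.** *Let $\mathcal G$ be a local class with $\phi\notin\mathcal G_0$. There is $K\in\mathbb N$ such that, if $h\in\mathcal V$ belongs to $\mathcal G_x$ for all $x$ in an open set $\Omega$, then $\partial_1^K\cdots\partial_d^Kh=0$ in $\Omega$ as a distribution.*

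*Proof.* For a sequence $c$ on $\mathbb Z^d$ let $h_c=\sum c_k\phi(\cdot-k)$. The condition that $h_c\in\mathcal G_x$ for all $x\in[0,1]^d$ is linear and involves finitely many $c_k$. Hence there are finitely many Laurent polynomials $q_i$ such that
$$h_c\in\mathcal G_x\text{ for all }x\in n+[0,1]^d\quad\Longleftrightarrow\quad(q_i(S)c)_n=0\text{ for all }i, \tag{3.1}$$
where $(S^kc)_n=c_{n+k}$. Some $q_i$ is non-zero, because $\phi\notin\mathcal G_0$.

Let $Z\subset(\mathbb C\setminus\{0\})^d$ be the common zero set of the $q_i$. Then $w\in Z$ exactly when $e_w=\sum_kw^k\phi(\cdot-k)$ belongs to every $\mathcal G_x$. The refinement equation gives
$$e_w(\cdot/2)=2^{-d}\sum_{z^2=w}\mathfrak m(1/z_1)\cdots\mathfrak m(1/z_d)\,e_z ,$$
with squares taken coordinatewise. Distinct exponential sequences are linearly independent. Thus (3.1) shows that $z\in Z$ whenever $z^2\in Z$ and $\mathfrak m(1/z_a)\ne0$ for every $a$.

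Call a square root $z$ of a number $u\neq0$ admissible if $\mathfrak m(1/z)\ne0$. By (W1), every $u$ has an admissible root. Let $B_n(u)$ be the set reached from $u$ by taking $n$ successive admissible roots. Its cardinality is non-decreasing in $n$.

Suppose that this cardinality stays bounded, and take a chain $u=z_0,z_1,\dots$ of admissible roots. Then $\mathfrak m(-1/z_n)=0$ for all large $n$. Hence $|z_n|=|u|^{2^{-n}}$ takes finitely many values, and so $|u|=1$. The only zero of $\mathfrak m$ on the unit circle is $-1$. Therefore $z_n=1$ for large $n$, and $u=1$.

If some $w\in Z$ had no coordinate equal to $1$, then $Z$ would contain the grids $\prod_aB_n(w_a)$, all of whose sides grow without bound. This would force every $q_i$ to vanish. So $\prod_a(z_a-1)$ vanishes on $Z$, and the Nullstellensatz gives
$$\prod_a(z_a-1)^K=\sum_ip_iq_i$$
for some $K$ and some Laurent polynomials $p_i$.

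For large $j$ write $h(2^{-j}\cdot)=h_c$. By (3.1), the sequence $\prod_a(S_a-1)^Kc$ vanishes at all points farther than a fixed distance from the complement of $2^j\Omega$. Thus the corresponding finite difference of $h$, with step $2^{-j}$, vanishes on any given compact subset of $\Omega$ when $j$ is large. We multiply by $2^{jKd}$ and let $j\to\infty$. ∎

**Lemma 3.** *(a) If $d=1$ and $u\in\mathcal V$ equals a polynomial $P$ on an open interval, then $\deg P<N$.*

*(b) If $h\in\mathcal V$ and a derivative $\partial^\alpha h$ vanishes on a dense open subset of an open set $\Omega\subset\mathbb R^d$, then it vanishes on $\Omega$.*

*Proof.* (a) If $\deg P\ge N$, then $k\mapsto\langle P,\psi(2^j\cdot-k)\rangle$ is a non-zero polynomial of degree $\deg P-N$. For large $j$ it vanishes at $c2^j$ or more integers, because $u$ is orthogonal to all fine wavelets. This is a contradiction.

(b) Suppose first that a one-dimensional $u\in\mathcal V_0$ equals polynomials $P_\pm$ on open intervals $I_-\subset(-1,0)$ and $I_+\subset(0,1)$. By (a), (W2) and (W3), its coefficients are $P_-^*(k)$ for $-L\le k\le-1$ and $P_+^*(k)$ for $-L<k\le0$. These ranges share $2N-2\ge N$ points. Hence $P_-=P_+$, and $u=P_+$ on $(-1,1)$.

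Thus restriction from $(-1,1)$ to $I_-\cup I_+$ is injective on the space of derivatives, of any fixed order, of elements of $\mathcal V_0$. Taking tensor products, restriction from $(-1,1)^d$ to a product of such pairs of intervals is injective on $\partial^\alpha\mathcal V_0|_{(-1,1)^d}$.

Every dense open subset $O$ of $(-1,1)^d$ contains such a product, since the sets $O-k$, $k\in\{0,1\}^d$, have a common point in $(-1,0)^d$. The claim follows by covering $\Omega$ with small cubes $2^{-j}(n+(-1,1)^d)\subset\Omega$. ∎

### 3.2 A local uniqueness theorem

For irrational $\theta$ the map $R_\theta$ is injective on $\mathcal V$; compare [12, 13]. Indeed, if $R_\theta h_c=0$ with $c$ finitely supported, then $\sum c_ke^{-ik\cdot\xi}=0$ for small $\xi\in\theta^\perp$, and the frequencies $\pi_\theta k$ are distinct.

The local version of this statement is false. For example, $\mathcal V$ contains functions equal to $\psi(x_1)$ on a large box, and their X-rays vanish on open sets. The following substitute is enough for us.

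**Proposition 4.** *Let $\theta$ be irrational. There is $K$ such that, if $h\in\mathcal V$ and $R_\theta h=0$ on an open set $\Omega'\subset\theta^\perp$, then $\partial_1^K\cdots\partial_d^Kh=0$ on $\pi_\theta^{-1}\Omega'$.*

*Proof.* Let $\mathcal G_x$ consist of the germs at $x$ of those $h\in\mathcal V$ for which $R_\theta h$ vanishes near $\pi_\theta x$. This is a local class, so by Lemma 2 we need only show that $\phi\notin\mathcal G_0$.

Suppose that $h\in\mathcal V$ equals $\phi$ for $|x|<3\delta$, and that $R_\theta h(y)=0$ for $|y|<3\delta$. For large $j$ consider the functions
$$u=\sum_{y\in2^{-j}\mathbb Z^d,\ |y|<\delta}b_y\,h(\cdot-y)=\sum_{|k|\le C2^j}c_k\,\phi(2^j\cdot-k).$$
There are at least $c2^{jd}$ parameters $b_y$. Only $O(2^{j(d-1)})$ of the functions in the last sum have supports meeting the cylindrical surface $|\pi_\theta x|=2\delta$. We can therefore choose $b\ne0$ so that their coefficients all vanish.

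Now $u=u_{\rm in}+u_{\rm out}$, where both terms lie in $\mathcal V_j$ and are supported inside and outside the cylinder, respectively. Since $R_\theta u=0$ on the ball of radius $2\delta$, we have $R_\theta u_{\rm in}=0$ everywhere. Hence $u_{\rm in}=0$, which gives
$$\sum_yb_y\phi(x-y)=0,\qquad|x|<2\delta .$$

Among the points with $b_y\ne0$ choose $y$ minimal in the coordinatewise order. All other terms vanish near $y$, because $\operatorname{supp}\phi=[0,L]^d$. So $\phi$ vanishes near the origin, which is false. ∎

### 3.3 Infinite expansions

For compactly supported $g\in L^1(\mathbb R^d)$, let $E(g)$ be the set of points having no neighbourhood on which $g$ agrees almost everywhere with an element of $\mathcal V$. This set is compact, and $E(g-g')\subset E(g)\cup E(g')$.

**Theorem 5.** *For every irrational $\theta$, the map $R_\theta$ is injective on the space of compactly supported $g\in L^1(\mathbb R^d)$ with $\mathcal H^{d-1}(E(g))=0$.*

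*Proof.* Let $R_\theta g=0$ and $E=E(g)$. For any direction $e$, the set $\pi_eE$ is compact and has measure zero. Hence the union $O_e$ of the lines that are parallel to $e$ and miss $E$ is open and dense.

Let $P_jg=2^{jd}\sum_k\langle g,\phi(2^j\cdot-k)\rangle\phi(2^j\cdot-k)\in\mathcal V_j$. These functions have uniformly bounded supports. If $g$ agrees with an element of $\mathcal V$ on a ball, then $P_jg=g$ on the concentric ball of half the radius for all large $j$. By compactness, every line missing $E$ has a tubular neighbourhood on which $P_jg=g$ for large $j$. Proposition 4 now gives $\partial_1^K\cdots\partial_d^Kg=0$ on $O_\theta$. By Lemma 3(b) the same holds on $\mathbb R^d\setminus E$.

Put $g_a=\partial_a^K\cdots\partial_d^Kg$ and $g_{d+1}=g$. Suppose that $g_a=0$ outside $E$, and let $e_a$ be the $a$th coordinate direction. On the union of lines $O_{e_a}$ the distribution $g_{a+1}$ is a polynomial in $x_a$. It has bounded support, so it vanishes there. By Lemma 3(b) it vanishes outside $E$. After $d$ steps we find that $g=0$ outside the null set $E$. ∎

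**Theorem 6.** *If $\beta\le1/2$, then every single irrational direction determines $f$.*

*Proof.* A point outside $\tau$ has a neighbourhood meeting the supports of only finitely many wavelets of the tree. Hence $E(f)\subset\tau$, and by Theorem 5 it suffices to show that $\mathcal H^{d-1}(\tau)=0$ almost surely. This is known [5], and we recall the argument.

Let $Y\le1$ be the infimum of $\sum_{Q\in\mathcal C}2^{-(d-1)j(Q)}$ over the sets $\mathcal C\subset T$ that meet every infinite branch. Then
$$Y=\min\{1,Y'\},\qquad Y'=2^{1-d}\sum_{i=1}^{2^d}I_iY_i,$$
where the $I_i$ are Bernoulli variables with mean $\beta$, the $Y_i$ are copies of $Y$, and all are independent. Since $\mathbb EY'=2\beta\,\mathbb EY\le\mathbb EY$, we have $Y=Y'$ almost surely. Thus $\|Y\|_\infty=2\|Y\|_\infty$, and $Y=0$. The closures of the cubes in any such $\mathcal C$ cover $\tau$, so $\mathcal H^{d-1}(\tau)=0$. ∎

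## 4 Ghosts supported on random trees

In this section $\beta>1/2$, and $\Theta=\{\theta_1,\dots,\theta_m\}$ consists of oblique directions. Constants may depend on $\Theta$. We put
$$v_i=\frac{\theta_i}{100m},\qquad x_b(t)=b+\sum_it_iv_i\quad(t\in[0,1]^m),\qquad\partial_\Theta=\prod_i(\theta_i\cdot\nabla).$$

A *ridge sum* is a function $U=\sum_iU_i$ with values in a separable real Hilbert space, where $U_i$ is bounded, continuous and constant in the direction $\theta_i$. We call it *smooth* if the $U_i$ are smooth and real-valued. A compactly supported integrable function is a ghost exactly when it is orthogonal to all smooth ridge sums.

### 4.1 Sampling ridge sums on the tree

For a bounded Borel function $\mu$, let $[\mu]$ be the supremum, over $x\in\mathbb R^d$ and all $i,i'$, of the following quantities:

* the line averages $|\int_0^1\mu(x+tv_i)\,dt|$;
* the norms of the operators on $L^2(0,1)$ with kernels $\mu(x+tv_i+t'v_{i'})$.

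This is a seminorm. For $\mu\ge0$ it equals the supremum of the line averages, by Schur's test.

**Lemma 7.** *For every ridge sum $V$ and every $b\in\mathbb R^d$,*
$$\Big|\int_{[0,1]^m}\mu(x_b(t))\,|V(x_b(t))|^2dt\Big|\le m[\mu]\int_{[0,1]^m}|V(x_b(t))|^2dt .$$

*Proof.* We use the Hoeffding decomposition of $F=V\circ x_b$. Let $E_i$ denote averaging over $t_i$. Since $\prod_i(1-E_i)F=0$, the function $F$ is the orthogonal sum of
$$F_i=E_i\prod_{i'<i}(1-E_{i'})F,\qquad 1\le i\le m,$$
and $F_i$ does not depend on $t_i$. We have
$$\Big|\int\mu(x_b(t))\langle F_i,F_{i'}\rangle\,dt\Big|\le[\mu]\,\|F_i\|_2\|F_{i'}\|_2 .$$
For $i=i'$ this follows by integrating first in $t_i$. For $i\ne i'$ we freeze all variables except $t_i$ and $t_{i'}$, use the operator norm, and apply the Cauchy–Schwarz inequality in the frozen variables. Finally, $(\sum_i\|F_i\|_2)^2\le m\|F\|_2^2$. ∎

Uniform control of line averages in fractal percolation, by concentration at each level, is due to Peres and Rams [15] and Shmerkin and Suomala [19]. We follow their scheme for the operator norms as well. We use the matrix Bernstein inequality [23, Theorem 1.6]: if $Z_k$ are independent centred $M\times M$ matrices with $\|Z_k\|\le R$, and both $\|\sum\mathbb EZ_kZ_k^*\|$ and $\|\sum\mathbb EZ_k^*Z_k\|$ are at most $v$, then
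$$\mathbb P\Big(\Big\|\sum Z_k\Big\|\ge u\Big)\le2M\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$

In the rest of this subsection, functions on $[0,1)^d$ are extended periodically.

**Lemma 8.** *Let $\mu\ge0$ be constant on the cubes of level $n$, with $[\mu]\le2$ and $\mu\le\delta2^n$, where $\delta\le1$. Form $\mu'$ by multiplying $\mu$ on each such cube of $[0,1)^d$, independently, by $1/q$ with probability $q$ and by $0$ otherwise. Then*
$$\mathbb P([\mu'-\mu]>u)\le C2^{Cn}\exp(-cu^2/\delta),\qquad2^{-n}\le u\le1,$$
*where $C,c>0$ depend only on $q$ and $\Theta$.*

*Proof.* Write $\mu'-\mu=\sum_QZ_Q\mu_Q$, where $\mu_Q=\mu1_Q$ and the $Z_Q$ are independent, centred and bounded by $1/q$. We have $[\mu_Q]\le C\delta$.

Fix $x,i,i'$. The line averages of the $\mu_Q$ are at most $C\delta$ and have sum at most $2$, so their squares sum to at most $2C\delta$. Let $A_Q$ be the operator with kernel $\mu_Q(x+tv_i+t'v_{i'})$. Then $\|A_Q\|\le C\delta$, and pointwise
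$$\sum_QA_QA_Q^*1\le C\delta\sum_QA_Q1\le2C\delta .$$
Schur's test gives $\|\sum A_QA_Q^*\|\le2C\delta$, and the same holds for $\sum A_Q^*A_Q$. These bounds persist for $PA_QP$, where $P$ projects onto step functions with $M$ equal steps. By Bernstein's inequality, the line average of $\mu'-\mu$ and the norm of $\sum Z_QPA_QP$ are both at most $u/2$, except with probability $CM\exp(-cu^2/\delta)$.

We take a union bound over $i,i'$ and $x\in M^{-1}\mathbb Z^d\cap[0,1)^d$. Since $v_i$ is oblique, the set of $t\in[0,1]$ for which $x+tv_i$ is within $C/M$ of a face of a cube of level $n$ has measure at most $C'2^n/M$, for every $x$. Moreover $|\mu'-\mu|\le2^n/q$. Moving $x$ to the nearest grid point and inserting $P$ therefore changes the line average, and the kernel in Hilbert–Schmidt norm, by at most $C2^n(2^n/M)^{1/2}$. This is at most $u/2$ when $M$ is a large fixed multiple of $2^{5n}$. ∎

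We call a cube of $T$ *$A$-full* if all its descendants in the next $A$ generations belong to $T$.

**Proposition 9.** *There is $\eta>0$, depending only on $\Theta$, with the following property. For every $A\in\mathbb N$ there are $J$ and an event of positive probability on which, for all $n\ge J$, there is a function $0\le\omega_n\le C_A\beta^{-n}$ such that:*

*(i) if $x\in[0,1)^d$ and $\omega_n(x)>0$, then $x+2^{-n}(-\eta,\eta)^d$ lies in an $A$-full cube of $T_n$;*

*(ii) for every ridge sum $V$ and every $b$,*
$$\frac12\int|V(x_b(t))|^2dt\le\int\omega_n(x_b(t))|V(x_b(t))|^2dt\le\frac32\int|V(x_b(t))|^2dt .$$

*Proof.* We condition on the event, of positive probability, that $T_J$ contains all $2^{Jd}$ cubes. Let $q_A>0$ be the probability that a given cube of $T$ is $A$-full. For $n\ge J$ put
$$\mu_n=\beta^{J-n}\sum_{Q\in T_n}1_Q,\qquad\mu_n^*=q_A^{-1}\beta^{J-n}\sum_{Q\in T_n,\ Q\ A\text{-full}}1_Q ,$$
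so that $\mu_J=1$. Suppose the tree is given up to level $n$ and $[\mu_n-1]\le1$. Then Lemma 8 applies, with $\delta=(2\beta)^{-n}$, to the passage from $\mu_n$ to $\mu_{n+1}$ and to the passage from $\mu_n$ to $\mu_n^*$. The probability that either increment has seminorm above $n^{-2}$ is at most
$$C2^{Cn}\exp\big(-cn^{-4}(2\beta)^n\big).$$
This bound is summable, as $\beta>1/2$, and does not depend on $J$. For large $J$ we conclude by induction that, with positive probability,
$$[\mu_n^*-1]\le\sum_{k\ge J}k^{-2}\le\frac1{4m}\qquad\text{for all }n\ge J .$$

Let $\omega_n$ be $\mu_n^*$ with the boundary layer of width $\eta2^{-n}$ removed from each cube of level $n$. Then (i) holds. To estimate the removed part, let $H$ be the non-zero value of $\mu_n^*$, and suppose that a segment $x+[0,1]v_i$ meets $k$ of the cubes where this value is taken. They lie in a tube of radius $\sqrt d\,2^{-n}$ and bounded length. Integrating $\mu^*_n$ over the tube gives $kH2^{-nd}\le C2^{-n(d-1)}$.

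By obliqueness, the segment spends parameter length at most $C\eta2^{-n}$ in the layer of each cube. Hence $[\mu_n^*-\omega_n]\le C\eta$, with $C$ depending only on $\Theta$. For small $\eta$ we get $[\omega_n-1]\le1/(2m)$, and Lemma 7 gives (ii). ∎

### 4.2 Wavelet coefficients of ridge sums

Let $\mathcal P$ be the space of polynomials $P$ that have degree less than $N$ in each variable and satisfy $\partial_\Theta P=0$. It is invariant under translations and dilations, and it is orthogonal to all wavelets.

**Lemma 10.** *If $u\in\mathcal V$ and $\partial_\Theta u=0$ on a bounded open box, then $u$ agrees there with an element of $\mathcal P$.*

*Proof.* On the box $I\times I'$ write $u=\sum_nu_n(x_1)w_n(x')$. Here the sum is finite, the $u_n$ are one-dimensional finite expansions, and the $w_n$ are linearly independent on $I'$. By obliqueness, the coefficient of $\partial_1^m$ in $\partial_\Theta$ is non-zero. We test the equation against functions in $C_c^\infty(I')$ biorthogonal to the $w_n$. This expresses each $u_n^{(m)}$ as a constant linear combination of lower derivatives of the $u_{n'}$. Hence the $u_n$ are real-analytic on $I$.

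Analytic germs form a local class in dimension one, and $\varphi$ is not analytic at $0$. By Lemmas 2 and 3(a), the $u_n$ are polynomials of degree less than $N$ on $I$. The other variables are treated in the same way. ∎

We define
$$\nu=\min\big\{N,\ 2\sup\{\alpha:\varphi\in H^\alpha(\mathbb R)\}\big\}$$
and fix $0<\rho<\nu$. Let $B=(-L-2,L+2)^d$, and let $H^{-\rho}(B)$ be the Hilbert space of restrictions to $B$ of elements of $H^{-\rho}(\mathbb R^d)$. For a smooth ridge sum $U$ put
$$o_j(x)=\operatorname{dist}_{H^{-\rho}(B)}\big(U(x+2^{-j}\cdot),\mathcal P\big),\qquad U_Q^2=\sum_\ell|\langle U,\psi_Q^\ell\rangle|^2 .$$
The function $o_j$ is the norm of a ridge sum with values in $H^{-\rho}(B)/\mathcal P$. Thus Proposition 9(ii) applies to $o_j$ and to its translates.

**Lemma 11.** *There is $C$, independent of $U$, such that for every dyadic cube $Q$ of level $j$ and every $x\in Q$,*
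$$U_Q^2\le C2^{-jd}o_j(x)^2, \tag{4.1}$$
$$o_j(x)^2\le C2^{jd}\sum_{n\ge1}2^{-2\rho n}\sum_{\substack{j(Q')=j+n\\Q'\subset x+2^{-j}3B}}U_{Q'}^2 . \tag{4.2}$$

*Proof.* By scaling and translation we may take $Q=[0,1)^d$.

For (4.1) we first replace $\Psi=\Psi^\ell$ by a smoother function having the same X-rays. The hyperplanes $\theta_i^\perp$ contain no coordinate axis. We can thus choose a smooth even function $\zeta(\xi)$, homogeneous of degree zero for large $\xi$, which vanishes near the origin and in a conic neighbourhood of these hyperplanes, and equals one for large $\xi$ in a conic neighbourhood of the axes. Define $G$ by
$$\widehat G(\xi)=\frac{\zeta(\xi)\widehat\Psi(\xi)}{\prod_{\theta\in\Theta}(i\theta\cdot\xi)} .$$

The tensor structure gives $\prod_a(1+|\xi_a|)^{\rho/2}\,\widehat\Psi\in L^2$. For large $\xi$ in the support of $1-\zeta$, at least two coordinates are comparable to $|\xi|$. Hence $\Psi-\partial_\Theta G\in H^\rho$. By pseudolocality, $G$ is smooth outside $[-L,L]^d$. Let $\chi$ be a smooth cut-off supported in $(-L-\frac12,L+\frac12)^d$ and equal to one near $[-L,L]^d$. Then
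$$\widetilde\Psi:=\Psi-\partial_\Theta(\chi G)=\chi(\Psi-\partial_\Theta G)-[\partial_\Theta,\chi]G\in H^\rho .$$
For $P\in\mathcal P$ the function $U(x+\cdot)-P$ is annihilated by $\partial_\Theta$, so
$$\langle U,\Psi\rangle=\langle U(x+\cdot)-P,\ \widetilde\Psi(x+\cdot)\rangle .$$
As $\widetilde\Psi(x+\cdot)$ has compact support in $B$, this proves (4.1).

For (4.2) let $B^+=(-L-2,L+3)^d\supset x+B$. On $B^+$ we have $U=u+w$, where $u\in\mathcal V_1$ and $w$ collects the wavelet terms of $U$ of levels $n\ge1$ whose supports meet $B^+$. The corresponding cubes lie in $x+3B$. By (W4), $\|w\|_{H^{-\rho}}^2$ is bounded by the right-hand side of (4.2).

The space $\mathcal V_1|_{B^+}$ is finite-dimensional, and by Lemma 10 the kernel of $\partial_\Theta$ on it lies in $\mathcal P$. Since $\partial_\Theta u=-\partial_\Theta w$ on $B^+$,
$$\operatorname{dist}_{H^{-\rho}(B^+)}(u,\mathcal P)\le C\|\partial_\Theta u\|_{H^{-\rho-m}(B^+)}\le C\|w\|_{H^{-\rho}} .$$
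The triangle inequality gives (4.2). ∎

### 4.3 Non-uniqueness

We assume that
$$\sigma':=\sigma+\frac{d-\gamma}2<\nu . \tag{4.3}$$
In [8] it is required that $\varphi\in C^r$ and $s<r$ for an integer $r\ge1$. Then $N\ge r+1$, and so $\nu\ge r+1$. Since $d-\gamma<1$, condition (4.3) is automatic in that setting when $1\le p\le2$. For the Daubechies 2 wavelets used in the image examples of [8], one has $\nu=2$.

Let
$$H_T^\sigma=\Big\{\sum_{Q\in T}\sum_\ell2^{-\sigma j(Q)}c_Q^\ell\psi_Q^\ell:\ \sum|c_Q^\ell|^2<\infty\Big\}.$$

**Theorem 12.** *Let $\beta>1/2$, let $\sigma>0$ satisfy (4.3), and let $\Theta$ be a finite set of oblique directions. Almost surely, every open set meeting $\tau$ contains the supports of infinitely many linearly independent ghosts belonging to $H_T^\sigma$.*

*Proof.* Fix $\rho\in(\sigma',\nu)$ and an integer $n_0$ with $3(L+2)2^{-n_0}\le\eta$. We work on the event of Proposition 9 with $A=n_0+n_1$, where $n_1$ is chosen below.

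We use weights whose supports grow with the level. Let $x_0$ be the centre of the unit cube, let $r_j=\frac14-6(L+2)2^{-j}$, and consider only levels $j\ge J+n_0$ with $r_j\ge\frac18$. Put
$$w_j(x)=\int_{[0,1]^m}1_{(-r_j,r_j)^d}\Big(x-x_0-\sum_it_iv_i\Big)\,dt .$$
Then $w_j$ is supported in $(0,1)^d$ and equals one for $|x-x_0|_\infty\le\frac1{10}$. The choice of $r_j$ gives
$$w_j(x)\le w_{j+n}(x+y)\qquad\text{for }n\ge1,\ y\in2^{-j}3B. \tag{4.4}$$
Write $\omega=\omega_{j-n_0}$. Integrating Proposition 9(ii) over $b\in x_0+(-r_j,r_j)^d$, we obtain for every ridge sum $V$
$$\frac12\int w_j|V|^2\le\int\omega\,w_j|V|^2\le\frac32\int w_j|V|^2 . \tag{4.5}$$

For a smooth ridge sum $U$ let
$$O_j=\int w_j\,o_j^2,\qquad S_j=\sum_{Q\in T_j}U_Q^2 .$$
By (4.5), $O_j\le2\int\omega w_jo_j^2$. We insert (4.2) and split the sum at $n_1$.

If $n\le n_1$ and $\omega(x)w_j(x)>0$, then all the cubes $Q'$ in (4.2) belong to $T$, by Proposition 9(i). Each $Q'$ occurs for a set of $x$ of measure at most $C2^{-jd}$. These terms therefore contribute at most $C_A'\beta^{-j}\sum_{n=1}^{n_1}S_{j+n}$.

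If $n>n_1$, then (4.1) bounds the inner sum in (4.2) by $C\int_{2^{-j}3B}o_{j+n}(x+y)^2dy$. For each such $y$, (4.5) and (4.4) give
$$\int\omega(x)w_j(x)\,o_{j+n}(x+y)^2dx\le\frac32O_{j+n}.$$
Altogether,
$$O_j\le C_A'\beta^{-j}\sum_{n=1}^{n_1}S_{j+n}+C_0\sum_{n>n_1}2^{-2\rho n}O_{j+n}, \tag{4.6}$$
where $C_0$ depends only on $\Theta$, $N$ and $\rho$. We now fix $n_1$ so that $C_0\sum_{n>n_1}2^{-2(\rho-\sigma')n}\le\frac12$.

Let $j_1$ be any of the levels under consideration. We multiply (4.6) by $2^{-2\sigma'j}=2^{-2\sigma j}\beta^j$ and sum over $j\ge j_1$. The left-hand side is finite, because $o_j\le C\|U\|_\infty$. Hence the last term can be absorbed, and
$$\sum_{j\ge j_1}2^{-2\sigma'j}O_j\le C\sum_{j>j_1}2^{-2\sigma j}S_j . \tag{4.7}$$

Proposition 9(ii), with $V=1$ and $b=x_0$, gives a point within $1/100$ of $x_0$ where $\omega_{j_1-n_0}>0$. The cube $Q_0$ of level $j_1$ containing this point belongs to $T$, and $w_{j_1}=1$ on $Q_0$. By (4.1) and (4.7),
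$$|\langle U,\psi_{Q_0}^1\rangle|^2\le C_{j_1}\sum_{Q\in T,\ j(Q)>j_1}2^{-2\sigma j(Q)}U_Q^2$$
for every smooth ridge sum $U$. The sum is finite by Bessel's inequality. The Hahn–Banach and Riesz theorems now give a square-summable sequence $c$ such that
$$g=\psi_{Q_0}^1-\sum_{Q\in T,\ j(Q)>j_1}\sum_\ell2^{-\sigma j(Q)}c_Q^\ell\psi_Q^\ell$$
is orthogonal to all smooth ridge sums. Thus $g$ is a ghost in $H_T^\sigma$ whose lowest level is $j_1$. Varying $j_1$ gives infinitely many independent ghosts.

So far this holds on an event of positive probability. Given $T_n$, the subtrees rooted at its cubes are independent copies of $T$, and $|T_n|\to\infty$ almost surely when $T$ is infinite. Hence almost every infinite tree has a subtree in which the event occurs. Rescaling preserves directions and wavelets, so the ghosts of that subtree belong to $H_T^\sigma$. Finally, we apply this conclusion to each of the countably many subtrees of $T$. Every point of $\tau$ lies in the closures of arbitrarily small cubes with infinite subtrees, which gives the claim about supports. ∎

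These ghosts satisfy $E(g)\subset\tau$, and $\dim_H\tau=\gamma$ can be arbitrarily close to $d-1$. The dimension in Theorem 5 is therefore sharp.

**Theorem 13.** *Let $f$ be as in Definition 1 with $\beta>1/2$, assume (4.3), and let $\Theta$ be a finite set of oblique directions. Then every Borel map $\Phi$ satisfies*
$$\mathbb P\big(\Phi(R_\Theta f,T)=f\ \big|\ \tau\ne\emptyset\big)=0 .$$

*Proof.* We have $\sigma>d/2-(d-\gamma)/p>0$, so Theorem 12 applies. We condition on a tree for which $H_T^\sigma$ contains a ghost $g\ne0$.

By Shepp's theorem [18], if an i.i.d. sequence has a positive, locally absolutely continuous density with finite Fisher information, then its law is equivalent to every translate of it by a square-summable sequence. The density in Definition 1 has these properties. Hence the conditional law $\Pi_T$ of $f$ is equivalent to its translates by $tg$, $t\in\mathbb R$.

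Let $S=\{h:\Phi(R_\Theta h,T)=h\}$. As $R_\Theta$ is injective on $S$, the sets $S+tg$ are pairwise disjoint. If $\Pi_T(S)>0$, then all these uncountably many sets would have positive measure. So $\Pi_T(S)=0$. ∎

## 5 Noisy data and the role of the assumptions

### 5.1 Posterior consistency

We return to (1.1), with $f\sim\Pi$ and with independent noise on bounded detectors covering the projections of $D_0$. We regard $M_\varepsilon$ as an element of a product $\mathcal Y$ of Sobolev spaces of order $-d$. Then $\mathbb W\in\mathcal Y$ almost surely, and $R_\Theta:L^p(D_0)\to\mathcal Y$ is continuous. Put
$$e(\varepsilon,\delta)=\mathbb E\,\Pi\big(\{h:\|h-f\|_{L^p}>\delta\}\ \big|\ M_\varepsilon\big).$$

**Corollary 14.** *If $\beta\le1/2$ and $\Theta$ contains an irrational direction, then $e(\varepsilon,\delta)\to0$ as $\varepsilon\to0$, for every $\delta>0$. Under the assumptions of Theorem 13 there is $\delta>0$ such that $e(\varepsilon,\delta)\ge\delta$ for all $\varepsilon>0$.*

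*Proof.* Let $f_\varepsilon$ be a draw from the posterior. The pairs $(f_\varepsilon,M_\varepsilon)$ and $(f,M_\varepsilon)$ have the same law. Hence $f_\varepsilon\sim\Pi$, and $R_\Theta(f_\varepsilon-f)\to0$ in probability in $\mathcal Y$. The inverse of $R_\Theta$ is uniformly continuous on the image of each compact set in (2.1), which proves the first claim.

If the second claim failed, there would be $\varepsilon_n$ with $e(\varepsilon_n,2^{-n})<2^{-n}$. We realise the draws $f_{\varepsilon_n}$ as Borel functions of $R_\Theta f$ and of an auxiliary random element independent of $f$. By the Borel–Cantelli lemma they converge to $f$ almost surely. Fixing the auxiliary element by Fubini's theorem shows that $\Theta$ determines $f$, contrary to Theorem 13. ∎

### 5.2 Rational directions and rapid decay

Irrationality cannot be omitted from Theorem 6. If $\theta$ is parallel to $k\in\mathbb Z^d\setminus\{0\}$, then $\psi_Q^1-\psi_{Q+2^{-j}k}^1$ is a ghost for every cube $Q$ of level $j$. For suitable $Q$, both cubes belong to $T$ with positive probability, and the proof of Theorem 13 applies on that event.

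Some upper bound on $s$ is also needed in Theorem 13. The next result concerns decay far beyond the smoothness of the wavelet.

**Proposition 15.** *There is $s_0=s_0(d,N)$ such that, for $s>s_0$ and every $\beta$, almost every single direction determines $f$.*

*Proof.* By the Borel–Cantelli lemma, almost every $\theta$ is oblique and satisfies $|\pi_\theta k|\ge c|k|^{-2}$ for all non-zero $k\in\mathbb Z^d$. Let
$$h=\sum_{|k|\le C2^j}c_k\phi(2^j\cdot-k),\qquad F(\xi)=\sum c_ke^{-ik\cdot\xi}.$$
The Ingham–Kahane inequality [7] states that, for $\delta$-separated frequencies, the mean of $|F|^2$ over a ball of radius $C/\delta$ is at least $c\sum|c_k|^2$. We apply it in $\theta^\perp$, on a ball of radius $C4^j$ centred at the origin.

We also have $|F|^2\le C2^{jd}\sum|c_k|^2$. The points of the ball having a coordinate within $c'2^{-jd}$ of $2\pi\mathbb Z$ form a fraction at most $Cc'2^{-jd}$ of it. For small $c'$ they therefore carry at most half of the integral of $|F|^2$. At the remaining points, (W1) gives
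$$|\widehat\phi(\xi)|\ge\prod_a\Big|\frac{\sin(\xi_a/2)}{\xi_a/2}\Big|^N\ge c2^{-jNd(d+2)} .$$
The Fourier slice theorem now yields $\|h\|_2\le C2^{bj}\|R_\theta h\|_2$, with $b=b(d,N)$.

Consider the wavelet series $g$, indexed by the dyadic subcubes of $[0,1)^d$, whose tails satisfy $\|g_{\ge j}\|_2=o(2^{-bj})$. If $R_\theta g=0$, then
$$\|g_{<j}\|_2\le C2^{bj}\|R_\theta g_{\ge j}\|_2\to0 .$$
So $R_\theta$ is injective on this linear space. Since $\mathbb E\|f_j\|_2^2\le C2^{j(d-2\sigma)}$, the space contains $f$ almost surely when $\sigma>b+d/2$. We may thus take $s_0=b+d$. ∎

We have not treated Haar wavelets, uniqueness for expansions cut off at the boundary of the cube, or non-oblique directions when $\beta>1/2$. The proof of Theorem 5 gives no explicit stability estimate, and the rate of convergence in Corollary 14 remains open.
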